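# Convex or Intractable: A Dichotomy for Large-Margin Learning from Noise-Free Weak Labels under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak label restricts the labels of a few instances without revealing them. Examples are (i) candidate label sets, (ii) multi-instance labels, and (iii) must-link and cannot-link constraints. We determine which kinds of weak labels allow efficient learning. Fix any number of classes and any finite list of weak-label types, so that bag sizes are bounded. Examples come from an arbitrary distribution and agree, without noise, with a linear classifier of margin $\gamma$ in $\mathbb R^d$. The learner must output an instance classifier, of any form, that violates at most an $\epsilon$ fraction of the weak labels.

The answer depends only on whether the list has *finite duality*, meaning that every contradictory set of weak labels contains a contradictory subset of bounded size. If it does, a convex relaxation followed by *label elimination* learns in time $\exp(O(\log^2(1/\gamma)))\cdot\mathrm{poly}(d,1/\epsilon)$. If it does not, no learner runs in time quasi-polynomial in $d$, $1/\gamma$ and $1/\epsilon$, unless Learning with Errors (LWE) has a quasi-polynomial algorithm. For statistical query learners, the dichotomy holds without any hardness assumption.

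## 1. Introduction

Many data sets say something about their labels without listing them. Three situations are common.

- *Labels are narrowed down.* An annotator gives a few candidate classes, or says that one instance has a higher grade than another.
- *Labels are aggregated.* A bag of instances is marked with the presence of a positive instance, the number of positive instances, or the highest grade in the bag.
- *Labels are linked.* As in constrained clustering, two instances are known to be in the same class, or in different classes.

Li et al. (2013) proposed a common treatment of weak supervision. They describe it by a set $\mathcal B$ of candidate label vectors, and seek a large-margin classifier whose predictions lie in $\mathcal B$. Their method, WellSVM, relaxes the resulting integer program to a convex one and generates its constraints as needed. They prove that the relaxation is at least as tight as earlier semidefinite ones, but give no guarantee for the classifier it returns. They expect the approach to work for other weak-label problems, and leave multi-class clustering open.

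This raises a basic question. For which candidate sets can *any* efficient method, convex or not, find a classifier that agrees with the weak labels?

We answer this for every finite family of candidate sets and every number of classes. The data are noise-free and have a margin, and "efficient" means quasi-polynomial in the dimension, the inverse margin and the inverse error. The dividing line is finite duality, a decidable property from constraint satisfaction. When it holds, one convex method succeeds on every distribution. When it fails, every method fails under LWE, whatever form its classifier takes.

The line differs from the usual one between easy and hard constraints. Must-link constraints between labeled and unlabeled points are easy to satisfy on a sample, yet hard to learn from. Strict comparisons between grades can be learned from, but comparisons with ties cannot. With two classes, the only tractable supervision, apart from trivial cases, is built from ordinary and multi-instance labels.

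Section 2 gives the model, earlier work and the main theorem. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 applies the theorem to three groups of problems, and Section 6 concludes.

We write $[k]=\{1,\dots,k\}$ and use $'$ for the transpose. All norms are Euclidean. Constants in $O(\cdot)$ may depend on the family of candidate sets. Running times count arithmetic operations.

## 2. Large-Margin Learning from Weak Labels

Fix $k\ge2$ classes. A *language* $\Gamma$ is a finite family of nonempty candidate sets $\mathcal B\subseteq[k]^\rho$. The size $\rho\ge1$ may depend on $\mathcal B$, and $r$ denotes its maximum. An *example* $(\mathbf x_1,\dots,\mathbf x_\rho;\mathcal B)$ consists of a set $\mathcal B\in\Gamma$ and a bag of instances in the unit ball of $\mathbb R^d$.

Let $0<\gamma\le1/2$, and let $\mathbf W^*=(\mathbf w^*_1,\dots,\mathbf w^*_k)$ have norm at most one. An instance $\mathbf x$ has label $y$ *with margin* $\gamma$ if
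$$(\mathbf w^*_y-\mathbf w^*_c)'\mathbf x\ge\gamma\qquad\text{for all }c\ne y.$$
An example is *consistent* if each of its instances has a label with margin $\gamma$, and the vector of these labels lies in $\mathcal B$.

The learner is given $\gamma$, $\epsilon$, and independent examples from an arbitrary distribution on examples consistent with an unknown $\mathbf W^*$. Instances within a bag may be dependent. With probability at least $0.9$, it must return a deterministic classifier $h$, from the unit ball to $[k]$, with
$$\mathrm{err}(h):=\Pr\big[(h(\mathbf x_1),\dots,h(\mathbf x_\rho))\notin\mathcal B\big]\le\epsilon .$$
Time bounds cover both training and the evaluation of $h$.

The classifier need not be linear, but it sees one instance at a time. In multi-instance learning, for example, it must mark a key instance in each positive bag and none in a negative bag. Recovery of the hidden labels cannot be required in general, since weak labels need not determine them (Sabato and Tishby, 2012).

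A *statistical query* (SQ) learner (Kearns, 1998) sees no examples. It submits functions of an example with values in $[-1,1]$, and receives their expectations up to an additive tolerance.

### 2.1 State-of-the-Art Approaches

Earlier guarantees fall into three groups.

The first group is statistical. It bounds sample sizes, or gives conditions under which hidden labels can be identified (Sabato and Tishby, 2012; Wang et al., 2023). Efficient algorithms follow under further assumptions, such as independence within bags (Blum and Kalai, 1998).

The second group predicts the label of a whole bag (Sabato and Tishby, 2012; Goel and Klivans, 2019). A bag label is a function of several halfspaces, so general algorithms for such functions also apply (Klivans and Servedio, 2008; Alman et al., 2026). With a margin and bounded bags, the polynomial method of Klivans and Servedio takes quasi-polynomial time. Beygelzimer et al. (2019) adapt it to multi-class learning with bandit feedback. A predictor for bags, however, does not supply an instance classifier, and the usual boosting argument fails for instance classifiers (Makhija and Saket, 2024).

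The third group proves NP-hardness for restricted classifiers. This covers label proportions (Saket, 2021; Guruswami and Saket, 2024) and pairs that should not be separated (Khanna et al., 2026). These results concern particular weak labels and leave room for richer classifiers.

To our knowledge, no classification of all languages was known.

### 2.2 Finite Duality

A *system* over $\Gamma$ is a finite set of constraints $(v_1,\dots,v_\rho)\in\mathcal B$, where $\mathcal B\in\Gamma$ and the $v_i$ are abstract variables with values in $[k]$.

**Definition 1.** $\Gamma$ has *finite duality* if, for some constant $C$, every unsatisfiable system has an unsatisfiable subsystem with at most $C$ constraints.

The incidence multigraph of a system joins each constraint to each occurrence of a variable in it. The system is a *tree* if this multigraph is a tree. The *distance* between two variables is half their distance in the multigraph. A *homomorphism* between systems is a map of variables that sends each constraint to a constraint with the same candidate set. We use one result from constraint satisfaction.

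**Fact 1** (Nešetřil and Tardif, 2000; Larose et al., 2007, Theorem 2.5). *The following are equivalent.*

1. *$\Gamma$ has finite duality.*
2. *For some $\ell\ge1$, every unsatisfiable system receives a homomorphism from an unsatisfiable tree with at most $\ell$ constraints.*
3. *The minimal unsatisfiable systems have bounded diameter.*

Larose et al. also show that these conditions are decidable.

### 2.3 The Dichotomy

We use the short-secret form of LWE (Regev, 2009; Applebaum et al., 2009). Let $q\in[n^2,2n^2]$ be prime. Let $\chi$ be the discrete Gaussian of width $3\sqrt n$, truncated to $[-n,n]$, and draw $\mathbf s\sim\chi^n$. The problem $\mathrm{LWE}_n$ is to distinguish, with constant advantage, independent samples
$$(\mathbf u,\ \mathbf u'\mathbf s+e \bmod q),\qquad \mathbf u\text{ uniform in }\mathbb Z_q^n,\quad e\sim\chi,$$
from uniform elements of $\mathbb Z_q^{n+1}$. Our reduction uses only the bounds $|s_i|,|e|\le n$.

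**Theorem 1.** *Let $\Gamma$ be a finite language, and consider the noise-free model above.*

*(a) If $\Gamma$ has finite duality, it has a learner with running time*
$$\exp\big(O(\log^2(1/\gamma))\big)\cdot\mathrm{poly}(d,1/\epsilon).$$
*It also has an SQ learner whose running time, number of queries and inverse tolerance are at most $(d/\gamma)^{O(\log(1/\gamma))}\,\mathrm{poly}(1/\epsilon)$.*

*(b) Otherwise, for all large $n$ there are parameters $d=O(n)$, $\gamma=n^{-4}$ and $\epsilon=\Theta(n^{-2})$ with two properties. A learner with running time $\mathsf T$ at these parameters solves $\mathrm{LWE}_n$ in time $\mathsf T\cdot\mathrm{poly}(n)$. An SQ learner making $\mathsf Q$ queries of tolerance $\tau$ needs $\mathsf Q/\tau^2\ge2^{\Omega(n)}$.*

Thus, if LWE has no quasi-polynomial algorithm, $\Gamma$ is learnable in time quasi-polynomial in $(d,1/\gamma,1/\epsilon)$ exactly when it has finite duality. The two SQ statements are proved in Appendix A.

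## 3. Convex Learning by Label Elimination

Assume that $\Gamma$ has finite duality, and take $\ell$ from Fact 1. Define the constants
$$g=4rk,\qquad T=g^{\ell+1},\qquad t_j=g^j,\qquad \delta_j=g^j/T\qquad(0\le j\le\ell).$$

We replace the unknown $\mathbf W^*$ by a linear functional on polynomials in $\mathbf W$, as in the moment relaxations of Lasserre (2001). The main difficulty is the rounding, which must label an instance without knowing the bags in which it will occur.

### 3.1 Labels as Polynomials

Let $\mathbf v=(1,\mathbf W)\in\mathbb R^{kd+1}$, and define the set of polynomials
$$\Sigma_t=\mathrm{conv}\big\{\langle\mathbf b,\mathbf v^{\otimes t}\rangle^2:\ \|\mathbf b\|\le1\big\}.$$
Its members are the quadratic forms in $\mathbf v^{\otimes t}$ whose matrix is positive semidefinite with trace at most one. The set is convex and contains $0$ and $1$. Taking tensor products shows that $\Sigma_t\Sigma_u\subseteq\Sigma_{t+u}$.

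The next construction uses the rational approximation of the sign function due to Newman (1964), in the manner of Beigel et al. (1995) and Klivans and Servedio (2008).

**Proposition 1.** *There are an integer $s=O(\log(1/\gamma))$, a number $\beta\in(0,\frac12)$ with $\log(1/\beta)=O(\log^2(1/\gamma))$, and explicit polynomials $p_{\mathbf x,c}(\mathbf W)$, for $\|\mathbf x\|\le1$ and $c\in[k]$, with the following properties. Write $\pi_{\mathbf x}=\sum_cp_{\mathbf x,c}$.*

1. *$k\,p_{\mathbf x,c}\in\beta+(1-\beta)\Sigma_s$.*
2. *If $\mathbf x$ has label $y$ with margin $\gamma$ and $c\neq y$, then $p_{\mathbf x,c}(\mathbf W^*)\le\pi_{\mathbf x}(\mathbf W^*)/(rkT)$.*

**Proof.** Let $J=\lceil\log_2(2/\gamma)\rceil$, and choose a constant integer $m$ with $2^{k+1}9^{-m}\le1/(rkT)$. Put
$$U(z)=\prod_{i=0}^J\Big(\frac{z+2^{-i}}2\Big)^{2m},\qquad E(z)=U(z)+U(-z).$$
If $z\in[\gamma/2,1]$, some $i\le J$ has $2^{-i}\le z\le2^{1-i}$. The ratio $|2^{-i}-z|/(2^{-i}+z)$ is at most $1/3$ for this $i$, and at most $1$ for the others. Hence
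$$U(-z)\le9^{-m}U(z)\qquad(\gamma/2\le z\le1).\tag{1}$$
Also $E(z)\ge U(0)\ge2^{-2m(J+1)^2}$ for every real $z$.

Let $z_{ab}=(\mathbf w_a-\mathbf w_b)'\mathbf x/2$. Each factor $(z_{ab}+2^{-i})/2$ is a linear form in $\mathbf v$ of squared norm at most $3/8$. So $2U(z_{ab})$ and $E(z_{ab})$ lie in $\Sigma_{m(J+1)}$. Set $s=\binom k2m(J+1)$ and $\beta=9^{-m}2^{-2s(J+1)}$, and define
$$\tilde p_c=\prod_{b\ne c}U(z_{cb})\prod_{\substack{a<b\\ a,b\ne c}}E(z_{ab})\in\Sigma_s,\qquad p_{\mathbf x,c}=\frac{\beta+(1-\beta)\tilde p_c}{k}.$$
The first property follows.

For the second, evaluate at $\mathbf W^*$ and let $P=\prod_{a<b}E(z_{ab})$. Then $\beta\le9^{-m}P$ and $\tilde p_c/P=\prod_{b\ne c}U(z_{cb})/E(z_{cb})$. Since $z_{yb}\in[\gamma/2,1]$ for $b\ne y$, Equation (1) gives $\tilde p_y\ge2^{1-k}P$, and $\tilde p_c\le9^{-m}P$ for $c\ne y$. Therefore $k\pi_{\mathbf x}\ge2^{-k}P$ and $kp_{\mathbf x,c}\le2\cdot9^{-m}P$. The choice of $m$ completes the proof. ∎

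From now on we measure degrees in units of $s$. Define
$$\mathcal S_t=\Sigma_{ts},\qquad\mathcal M_t=\beta^t+(1-\beta^t)\mathcal S_t\subseteq\mathcal S_t.$$
Expanding a product shows that $\mathcal M_t\mathcal M_u\subseteq\mathcal M_{t+u}$. Both families contain $1$, so both increase with $t$. By convexity, $\pi_{\mathbf x}\in\mathcal M_1$.

For an example $(\mathbf x_1,\dots,\mathbf x_\rho;\mathcal B)$ and a vector $\mathbf a\in[k]^\rho$, let $p_{\mathbf a}=\prod_ip_{\mathbf x_i,a_i}$. Since $k^\rho p_{\mathbf a}\in\mathcal S_\rho$,
$$\textstyle\sum_{\mathbf a}\lambda_{\mathbf a}p_{\mathbf a}\in\mathcal S_\rho\qquad\text{whenever all }\lambda_{\mathbf a}\in[0,1].\tag{2}$$
The *test polynomial* of the example is
$$F=\delta_0\sum_{\mathbf a}p_{\mathbf a}-\sum_{\mathbf a\notin\mathcal B}p_{\mathbf a}.$$
If the example is consistent, then $F(\mathbf W^*)\ge0$. Indeed, the normalized values $p_{\mathbf a}(\mathbf W^*)$ form a product distribution on $[k]^\rho$. By Proposition 1 and a union bound, it puts mass at most $1/T=\delta_0$ outside the true label vector, which lies in $\mathcal B$.

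### 3.2 The Convex Relaxation

Let $\eta=\beta^T/(2T)$ and $\eta_j=g^j\eta$. We seek a linear functional $\Lambda$ on polynomials of degree at most $2sT$ with
$$\Lambda(1)=1,\qquad\Lambda(\sigma)\ge-\eta\quad\text{for all }\sigma\in\mathcal S_T.\tag{3}$$
We say that $\Lambda$ *accepts* an example with test polynomial $F$ if
$$\Lambda(\tau F)\ge-\eta\quad\text{for all }\tau\in\mathcal S_{T-\rho}.\tag{4}$$
The inequalities in (3) and (4) bound the smallest eigenvalue of a matrix that is linear in $\Lambda$, so both conditions are convex. Evaluation at $\mathbf W^*$ satisfies (3) and accepts every consistent example.

### 3.3 Rounding by Label Elimination

Fix any $\Lambda$ satisfying (3). We would like to eliminate the label $c$ at $\mathbf x$ when $\Lambda$ treats $p_{\mathbf x,c}/\pi_{\mathbf x}$ as small. Passing such a statement from one instance of a bag to another introduces factors $\pi_{\mathbf x_l}$, which cannot be divided out under $\Lambda$. We therefore allow an unknown, strictly positive multiplier, and optimize over it. For $1\le j\le\ell$, let
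$$V_j(\mathbf x,c)=\max_{\sigma\in\mathcal M_{t_j}}\ \min_{\tau\in\mathcal S_{T-t_j-1}}\ \Lambda\big(\sigma\tau\,(\delta_j\pi_{\mathbf x}-p_{\mathbf x,c})\big).\tag{5}$$
The multiplier $\sigma$ accounts for the unseen bags around $\mathbf x$. Reweighting by squares is a known rounding tool (Barak et al., 2017). Here it is chosen separately for each instance and label.

Compute $V_j(\mathbf x,c)$ to within $\eta_j/2$ by a fixed deterministic procedure. Eliminate $c$ at level $j$ if the result is at least $-3\eta_j/2$. Let $S_j(\mathbf x)$ be the set of remaining labels, and put $S_0(\mathbf x)=[k]$. Then, for $j\ge1$,
$$V_j(\mathbf x,c)\ge-\eta_j\ \Longrightarrow\ c\notin S_j(\mathbf x)\ \Longrightarrow\ V_j(\mathbf x,c)\ge-2\eta_j.\tag{6}$$

**Proposition 2.** *Every $S_j(\mathbf x)$ is nonempty.*

**Proof.** Suppose that all labels are eliminated at a level $j\ge1$. Let $\sigma_c$ attain the maximum in (5) for the label $c$, and put $\sigma=\prod_c\sigma_c$. Since $kt_j+1\le T$, we may take $\tau=\prod_{b\ne c}\sigma_b$ in (5). Using (6) and summing over $c$ gives
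$$(k\delta_j-1)\,\Lambda(\sigma\pi_{\mathbf x})\ge-2k\eta_j.$$
As $k\delta_j\le1/2$, we get $\Lambda(\sigma\pi_{\mathbf x})\le4k\eta_j\le T\eta$. But $\sigma\pi_{\mathbf x}\in\mathcal M_T$, so (3) gives $\Lambda(\sigma\pi_{\mathbf x})\ge\beta^T-\eta=(2T-1)\eta$. This is a contradiction. ∎

The next proposition is the main step. The lists are computed separately, yet they behave as if constraints had been propagated through every accepted example.

**Proposition 3.** *Suppose that $\Lambda$ accepts $(\mathbf x_1,\dots,\mathbf x_\rho;\mathcal B)$. For all $0\le j<\ell$, $i\in[\rho]$ and $c\in S_{j+1}(\mathbf x_i)$, there is $\mathbf a\in\mathcal B$ with $a_i=c$ and $a_l\in S_j(\mathbf x_l)$ for every $l\ne i$.*

**Proof.** Fix $j$, $i$ and a label $c$ for which no such $\mathbf a$ exists. We show that $c\notin S_{j+1}(\mathbf x_i)$.

Let $Z=\{(l,b):l\ne i,\ b\notin S_j(\mathbf x_l)\}$, which is empty if $j=0$. Write $\Pi_l=\prod_{u\ne l}\pi_{\mathbf x_u}$. Expanding every term in the products $p_{\mathbf a}$ gives the identity
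$$(\delta_{j+1}\pi_{\mathbf x_i}-p_{\mathbf x_i,c})\,\Pi_i=F+\sum_{(l,b)\in Z}(\delta_j\pi_{\mathbf x_l}-p_{\mathbf x_l,b})\,\Pi_l+\sum_{\mathbf a}\lambda_{\mathbf a}p_{\mathbf a},\tag{7}$$
where
$$\lambda_{\mathbf a}=\big(\delta_{j+1}-\delta_0-|Z|\delta_j\big)+\big(\mathbf 1[\mathbf a\notin\mathcal B]+|\{l:(l,a_l)\in Z\}|-\mathbf 1[a_i=c]\big).$$
The first bracket lies in $[0,1]$, because $|Z|\le(r-1)k$. The second lies in $[0,r]$: by assumption, a vector with $a_i=c$ is outside $\mathcal B$ or uses a pair from $Z$. Hence $0\le\lambda_{\mathbf a}\le r+1$.

For $(l,b)\in Z$, let $\sigma_{lb}\in\mathcal M_{t_j}$ attain $V_j(\mathbf x_l,b)$. Put $\bar\sigma=\prod_{(l,b)\in Z}\sigma_{lb}$. We have
$$|Z|\,t_j+\rho-1\le t_{j+1},\tag{8}$$
so $\sigma:=\bar\sigma\,\Pi_i\in\mathcal M_{t_{j+1}}$.

Take any $\tau\in\mathcal S_{T-t_{j+1}-1}$. By (8), $\bar\sigma\tau\in\mathcal S_{T-\rho}$. Multiply (7) by $\bar\sigma\tau$, apply $\Lambda$, and bound the terms on the right.

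- The term containing $F$ is at least $-\eta$, by (4).
- In the term indexed by $(l,b)$, the factor $\sigma_{lb}(\delta_j\pi_{\mathbf x_l}-p_{\mathbf x_l,b})$ is multiplied by $\tau$, by $\Pi_l$, and by the other $|Z|-1$ multipliers. Their product lies in $\mathcal S_{T-t_j-1}$ by (8). So this term is at least $-2\eta_j$, by (6).
- The last term is at least $-(r+1)\eta$, by (2) and (3).

Adding these bounds,
$$\Lambda\big(\sigma\tau(\delta_{j+1}\pi_{\mathbf x_i}-p_{\mathbf x_i,c})\big)\ge-(r+2+2rk)\,\eta_j\ge-\eta_{j+1}.$$
Since $\sigma$ does not depend on $\tau$, we have $V_{j+1}(\mathbf x_i,c)\ge-\eta_{j+1}$. By (6), $c$ is eliminated. ∎

It remains to choose one label from the lists. A *profile* is a sequence $(S_0,\dots,S_\ell)$ of nonempty subsets of $[k]$. Let $\mathcal P$ be the finite system whose variables are all profiles. It has a constraint $\mathcal B$ on each tuple of profiles that satisfies the conclusion of Proposition 3 for $\mathcal B$. The following is a bounded-depth form of the arc-consistency argument of Feder and Vardi (1998).

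**Proposition 4.** *The system $\mathcal P$ is satisfiable.*

**Proof.** Otherwise, by Fact 1, an unsatisfiable tree with at most $\ell$ constraints maps to $\mathcal P$. This gives each variable of the tree a profile. Root the tree at a variable. We label each variable at distance $u$ from the root by an element of its list $S_{\ell-u}$.

The list of the root is nonempty. Consider a constraint whose parent variable is at distance $u$ and already labeled. Then $u+1\le\ell$. The defining property of $\mathcal P$, with $j=\ell-u-1$, gives labels from $S_{\ell-u-1}$ to the other variables so that the constraint holds. In a tree these variables are distinct and not yet labeled. Continuing in this way satisfies the tree, a contradiction. ∎

Fix a solution $\varphi$ of $\mathcal P$. It is a finite table that depends only on $\Gamma$. Our classifier is
$$h_\Lambda(\mathbf x)=\varphi\big(S_0(\mathbf x),\dots,S_\ell(\mathbf x)\big).$$
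Propositions 2–4 give the following.

**Theorem 2.** *If $\Gamma$ has finite duality and $\Lambda$ satisfies (3), then $h_\Lambda$ agrees with the weak label of every example that $\Lambda$ accepts.*

### 3.4 Cutting Plane Algorithm

Let $K=sT$. A polynomial $f$ of degree at most $2K$ has a unique symmetric tensor $[f]$ with $f=\langle[f],\mathbf v^{\otimes2K}\rangle$. We store $\Lambda$ as a symmetric tensor, so that $\Lambda(f)=\langle\Lambda,[f]\rangle$. Symmetrization does not increase the norm, so $\|[f]\|\le1$ for every $f\in\mathrm{conv}(\pm\mathcal S_T)$. This set contains all polynomials tested in (3) and (4).

To test (3) or (4), compute an approximate smallest eigenvector, with error at most $\eta/2$ in the eigenvalue. This either confirms the condition or yields a *cut*, meaning a tested polynomial $f$ with $\Lambda(f)\le-\eta/2$. An *update* by $f$ adds $\frac\eta2[f]$ to $\Lambda$ and then resets the entry $\Lambda(1)$ to one.

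> **Algorithm 1.** Learning by label elimination.
>
> 1. Set $\Lambda=[1]$.
> 2. Test (3), and update by the resulting cuts until (3) is confirmed.
> 3. Receive an example and label its instances by $h_\Lambda$.
> 4. Test (4). If a cut is found, update by it and go to step 2. Otherwise go to step 3.

### 3.5 Computational Complexity

**Theorem 3.** *Let $\Gamma$ have finite duality. On any sequence of examples consistent with one $\mathbf W^*$ at margin $\gamma$, Algorithm 1 makes at most*
$$M=4^{K+1}/\eta^2=\exp\big(O(\log^2(1/\gamma))\big)$$
*updates and violates at most $M$ weak labels. Its time per example is $(d/\gamma)^{O(\log(1/\gamma))}$.*

**Proof.** Let $\Lambda^*=(1,\mathbf W^*)^{\otimes2K}$. Initially $\|\Lambda-\Lambda^*\|^2\le4^K$. Every cut satisfies $\Lambda^*(f)=f(\mathbf W^*)\ge0$. So adding $\frac\eta2[f]$ changes the squared distance to $\Lambda^*$ by at most
$$\eta\big(\Lambda(f)-\Lambda^*(f)\big)+\eta^2/4\le-\eta^2/4.\tag{9}$$
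The reset is an orthogonal projection onto an affine space containing $\Lambda^*$, and cannot increase the distance. Hence there are at most $M$ updates. By Theorem 2, every violated weak label causes an update.

The tensors have $(kd+1)^{2K}$ entries, and $\|\Lambda\|\le2^{K+1}$ throughout. Problem (5) is a bi-affine saddle-point problem over two sets of positive semidefinite matrices of trace at most one. The projected subgradient method solves it to the required accuracy in time polynomial in $(kd+1)^K$ and $1/\eta$. The same bound covers the eigenvector computations. ∎

**Proof of Theorem 1(a), with examples.** Let $M$ be the bound of Theorem 3 at margin $\gamma/8$. Put $n_0=\lceil\epsilon^{-1}\ln(20(M+1))\rceil$ and $N=(M+1)n_0$.

Draw a Johnson–Lindenstrauss matrix $\mathbf A$ with $d_0=O(\gamma^{-2}\log N)$ rows (Arriaga and Vempala, 2006). With probability at least $0.95$, it has two properties for the first $N$ examples. It at most doubles the norm of each instance and of each $\mathbf w_c^*$, and it changes each inner product between an instance and a $\mathbf w^*_c$ by at most $\gamma/4$.

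Map $\mathbf x$ to $\mathbf A\mathbf x/2$, rescaled into the unit ball if necessary. When the two properties hold, the mapped examples are consistent at margin $\gamma/8$ with the weights $\mathbf A\mathbf w_c^*/2$.

Run Algorithm 1 on the mapped examples. Stop when $n_0$ consecutive examples cause no update, and abort if there are more than $M$ updates. When the two properties hold, the run stops within $N$ examples and does not abort. At most $M+1$ classifiers are tried, each on fresh examples. By Theorem 2, one with error above $\epsilon$ is returned with probability at most $(M+1)(1-\epsilon)^{n_0}\le0.05$.

Finally, $d_0\le\gamma^{-O(1)}\ln(2/\epsilon)$, and $(\ln(2/\epsilon))^u\le u^u\cdot2/\epsilon$ for every $u\ge1$. So $(d_0/\gamma)^{O(\log(1/\gamma))}\le\exp(O(\log^2(1/\gamma)))/\epsilon$, which gives the stated time. ∎

## 4. Hardness without Finite Duality

Now assume that $\Gamma$ lacks finite duality. We build a long chain of weak labels that every classifier must break somewhere. A linear classifier breaks it at just one link, where a certain score changes sign. LWE lets us avoid sampling that link while keeping the omission undetectable.

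The chain is the "pinch" construction of Larose et al. (2007), used for logspace hardness by Larose and Tesson (2009). The use of LWE to hide periodic gaps along a secret direction goes back to Bruna et al. (2021), Diakonikolas et al. (2022) and Tiegel (2023).

### 4.1 Chains That Must Break

A *pattern* is a tuple $(\mathcal B,\mathbf a,\mathbf b,\mathbf o)$ with $\mathcal B\in\Gamma$, $\mathbf a,\mathbf b\in\mathcal B$ and $\mathbf o\in\{0,1\}^\rho$. Let $N_\Gamma$ be the number of patterns.

A *bridge* is a sequence of maps $f_0,\dots,f_H:[k]^2\to[k]$, with $H\ge1$, such that $f_0$ depends only on its first argument, $f_H$ depends only on its second, and
$$\big(f_{t+o_i}(a_i,b_i)\big)_{i\in[\rho]}\in\mathcal B\qquad\text{for every pattern and every }0\le t<H.\tag{10}$$

**Proposition 5** (after Larose et al., 2007). *A language without finite duality has no bridge.*

**Proof.** Suppose that a bridge exists. By Fact 1, some minimal unsatisfiable system has constraints $C_0$ and $C_1$ whose sets of variables are at distance at least $H$. Let $\alpha_0$ satisfy all constraints except $C_1$, and let $\alpha_1$ satisfy all except $C_0$. Let $t(v)$ be the distance from $v$ to the variables of $C_0$, capped at $H$. Assign to $v$ the value $f_{t(v)}(\alpha_0(v),\alpha_1(v))$.

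On each constraint, $t$ takes one value or two consecutive values. So (10) shows that every constraint other than $C_0$ and $C_1$ holds. On $C_0$ the assignment equals $f_0(\alpha_0,\alpha_0)$, and on $C_1$ it equals $f_H(\alpha_1,\alpha_1)$. By (10), these two constraints also hold. This contradicts unsatisfiability. ∎

### 4.2 The Reduction

Let $\Delta=\lfloor q/8\rfloor$ and $L=\lceil(n^2+2)q/\Delta\rceil=\Theta(n^2)$. For $\mathbf z=(\mathbf u,v)\in\{0,\dots,q-1\}^{n+1}$ and an integer $t\in[-L,L]$, define the integer score
$$\zeta(\mathbf z,t)=\mathbf u'\mathbf s-v-t\Delta.$$
Since $|\mathbf u'\mathbf s-v|\le(n^2+1)q$, we always have $\zeta(\mathbf z,-L)>0>\zeta(\mathbf z,L)$.

**Instances.** The instance space has $k$ anchor coordinates, with unit vectors $\mathbf e_1,\dots,\mathbf e_k$. It also has a block of $n+2$ coordinates for each ordered pair $(a,b)$ of distinct labels. Thus $d=O(n)$. Let $R=O(n^2q)$ be an integer bounding every $\|(\mathbf u,v,t\Delta)\|$, and define
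$$X(\mathbf z,t;a,b)=\begin{cases}\mathbf e_a&\text{if }a=b\text{ or }t=-L,\\ \mathbf e_b&\text{if }t=L,\\ (\mathbf u,v,t\Delta)/R\ \text{ placed in block }(a,b)&\text{otherwise.}\end{cases}$$

**Target.** Let $\mathbf w_c$ equal $\mathbf e_c$ on the anchor coordinates. On block $(a,b)$, let it equal $(\mathbf s,-1,-1)$ if $c=a$, the negative of this vector if $c=b$, and zero otherwise. The total norm is $O(n^{3/2})$. Normalize to obtain $\mathbf W^*$.

Before normalization, a non-anchor instance gets the score $\zeta/R$ from class $a$, the score $-\zeta/R$ from class $b$, and zero from the other classes. The anchor $\mathbf e_c$ gets score one from class $c$ and zero from the others. Hence, whenever $|\zeta(\mathbf z,t)|\ge q/4$,
$$X(\mathbf z,t;a,b)\text{ has label }\begin{cases}a&\text{if }\zeta(\mathbf z,t)>0,\\ b&\text{if }\zeta(\mathbf z,t)<0,\end{cases}\tag{11}$$
with margin $\Omega(n^{-7/2})$. For large $n$ this is at least $\gamma=n^{-4}$.

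**Examples.** Given a sample $(\mathbf u,v_0)\in\mathbb Z_q^{n+1}$, choose $t\in\{-L,\dots,L-1\}$ and a pattern $(\mathcal B,\mathbf a,\mathbf b,\mathbf o)$, uniformly and independently. Set
$$\mathbf z=\big(\mathbf u,\ (v_0-t\Delta-\lfloor q/2\rfloor)\bmod q\big).$$
Output the bag $\big(X(\mathbf z,t+o_i;a_i,b_i)\big)_{i\in[\rho]}$ with the weak label $\mathcal B$. This does not require knowing $\mathbf s$. Put $\epsilon=1/(8LN_\Gamma)$.

**Proposition 6.** *For large $n$, the example produced from an LWE sample is always consistent with $\mathbf W^*$ at margin $\gamma$.*

**Proof.** We have $\zeta(\mathbf z,t)\equiv\lfloor q/2\rfloor-e\pmod q$ and $\zeta(\mathbf z,t+1)=\zeta(\mathbf z,t)-\Delta$. Since $|e|\le n\le q/8-1/2$, both scores lie in one interval $[jq+q/4,\ jq+3q/4]$ with $j\in\mathbb Z$. They therefore have the same sign and absolute value at least $q/4$. By (11), the label vector of the bag is $\mathbf a$ or $\mathbf b$. Both lie in $\mathcal B$. ∎

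**Proposition 7.** *On examples produced from uniform samples, every classifier $h$ has error at least $4\epsilon$.*

**Proof.** In this case $\mathbf z$ is uniform and independent of $t$ and the pattern. Fix $\mathbf z$, and put $f_t(a,b)=h(X(\mathbf z,t;a,b))$ for $-L\le t\le L$. The map $f_{-L}$ depends only on $a$, and $f_L$ only on $b$. By Proposition 5, condition (10) fails for some link and some pattern. This pair is drawn with probability $1/(2LN_\Gamma)=4\epsilon$. ∎

**Proof of Theorem 1(b), LWE part.** Convert the given samples to examples and run the learner for $\mathsf T$ steps. If it returns no classifier, answer "uniform". Otherwise evaluate the classifier on $C/\epsilon$ fresh examples, for a large constant $C$. Use the label $1$ whenever an evaluation exceeds $\mathsf T$ steps. Answer "LWE" exactly when the observed error is at most $2\epsilon$.

For LWE samples, Proposition 6 and a Chernoff bound show that the answer is "LWE" with probability at least $0.8$. For uniform samples, Proposition 7 bounds this probability by $0.1$. The running time is $\mathsf T\cdot\mathrm{poly}(n)$. ∎

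## 5. Three Groups of Weak-Label Problems

We call a language *tractable* if Theorem 1(a) applies, and *hard* if Theorem 1(b) applies. A language that contains a hard language is hard.

### 5.1 Partial Labels and Comparisons

Candidate sets on single instances are tractable. A contradiction arises only when the sets attached to one variable have empty intersection, and at most $k$ of them witness this. No condition on the ambiguity of the sets is needed.

Strict comparisons $y_1<y_2$ between $k$ grades are also tractable. A system is unsatisfiable exactly when it contains a directed walk of $k$ comparisons.

Allowing ties makes comparisons hard. The system $y_0<y_1=y_2=\dots=y_H=y_0$ is minimally unsatisfiable for every $H$.

### 5.2 Multi-Instance Learning

Suppose that each bag is marked with the highest of the $k$ grades in it. Standard multi-instance learning is the case $k=2$. Give each variable the lowest mark among its bags. This fails only if every variable of some bag also lies in a bag with a lower mark, which is a contradiction among at most $r+1$ constraints. So the language is tractable.

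For two classes, the tractable languages can be listed.

**Proposition 8.** *Let $k=2$. Then $\Gamma$ has finite duality exactly when one of the following holds.*

1. *One constant classifier satisfies every $\mathcal B\in\Gamma$.*
2. *After possibly exchanging the two classes throughout, every $\mathcal B\in\Gamma$ is a conjunction of statements "instance $i$ is negative" and "some instance in the set $I$ is positive".*

This list corresponds to the lowest level in the classification of Boolean constraint problems by Allender et al. (2009). Appendix B gives a direct proof. It follows that label proportions are hard already for pairs. So is the rule that a bag of three is positive when at least two of its instances are.

The quasi-polynomial time in Theorem 1(a) meets a known barrier. Mapping $\mathbf x$ to the bag $\{(\mathbf x,\mathbf 0),(\mathbf 0,\mathbf x)\}$ turns a union of two halfspaces with a margin into a multi-instance problem. To our knowledge, no polynomial-time distribution-free learner is known for that class.

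### 5.3 Clustering with Pairwise Constraints

Cannot-link constraints are hard for every $k\ge2$. Every tree of such constraints is satisfiable, while a clique on $k+1$ variables is not, so the second condition of Fact 1 fails.

Must-link constraints are hard once labeled instances of two classes are allowed. A chain of equalities between two differently labeled variables is minimally unsatisfiable at every length.

Finally, any language containing $\{(1,2),(2,1)\}$ is hard, because of odd cycles. This covers pairs marked with the sum of their labels, and pairs marked with the set of classes they contain.

## 6. Conclusion

For noise-free data with a margin and a fixed finite language of weak labels, finite duality decides whether an instance classifier can be learned in quasi-polynomial time. The statement is unconditional for statistical queries, and holds for all algorithms if LWE has no quasi-polynomial algorithm. In this sense the convex approach proposed by Li et al. (2013), with a stronger relaxation and a different rounding, reaches every language that can be reached.

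The result has limits. The constants in the algorithm grow quickly with the language, and we make no claim of practical speed. The lower bound uses an inverse-polynomial error, so it does not classify learning at a fixed accuracy. Noisy labels, growing bags, and constraints on a whole sample, such as the balance constraint of WellSVM, lie outside the model.

## Appendix A. Statistical Queries

**Upper bound.** Run Algorithm 1 without the random projection, replacing steps 3 and 4 as follows. Estimate, to within $\epsilon/4$, the probability that the test of (4) yields a cut on a random example. If the estimate is at most $3\epsilon/4$, return $h_\Lambda$. Its error is at most $\epsilon$ by Theorem 2.

Otherwise the probability is at least $\epsilon/2$. Let $\bar f$ be the mean cut, conditioned on a cut being found. By convexity, $\|[\bar f]\|\le1$, $\Lambda(\bar f)\le-\eta/2$ and $\bar f(\mathbf W^*)\ge0$. Estimate $[\bar f]$ to within $\xi=\eta/2^{K+3}$ in norm, and update by the estimate. This takes $O((kd+1)^{2K})$ queries of tolerance $\Omega(\epsilon\xi(kd+1)^{-K})$.

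By (9), a distance $D\le2^K$ from $\Lambda^*$ becomes at most
$$\sqrt{D^2-\eta^2/4}+\eta\xi/2\le D-\eta^2/2^{K+4}.$$
The updates in step 2 decrease the distance at least as much. So there are at most $4^{K+2}/\eta^2$ updates, which gives the bound in Theorem 1(a). ∎

**Lower bound.** We use the orthogonality method of Blum et al. (1994). Apply the construction of Section 4.2 with $\mathbf s\in\{0,1\}^n$ and $e=0$. Propositions 6 and 7 still hold.

Relative to the uniform distribution, the sample $(\mathbf u,v_0)$ has density $\phi_{\mathbf s}=q\,\mathbf 1[v_0\equiv\mathbf u'\mathbf s]$. For distinct secrets $\mathbf s_1$ and $\mathbf s_2$, the pair $(v_0-\mathbf u'\mathbf s_1,\ v_0-\mathbf u'\mathbf s_2)$ is uniform on $\mathbb Z_q^2$ when the sample is uniform. Hence the functions $\phi_{\mathbf s}-1$ are orthogonal, with squared norm $q-1$.

Averaging a query over $t$ and the pattern gives a function $\psi(\mathbf u,v_0)\in[-1,1]$. Bessel's inequality yields $\sum_{\mathbf s}\langle\psi,\phi_{\mathbf s}-1\rangle^2\le q$. So, for all but $q/\tau^2$ secrets, the expectation under uniform samples is a legal answer. Let the oracle give this answer whenever it is legal.

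Fix the learner's randomness and consider the run in which it receives only these answers. This is the actual run for all but $\mathsf Qq/\tau^2$ secrets. Its output has error at least $4\epsilon$ under uniform samples. Treating this error as one more query shows that it is at most $\epsilon$ for no more than $q/\epsilon^2$ secrets. Averaging over the secret and the learner's randomness,
$$0.9\le q\,2^{-n}\big(\mathsf Q/\tau^2+1/\epsilon^2\big).$$
Hence $\mathsf Q/\tau^2\ge2^{\Omega(n)}$. ∎

## Appendix B. Proof of Proposition 8

In the first case every system is satisfiable. In the second, a system is unsatisfiable exactly when all variables of some positive clause are declared negative. At most $r+1$ constraints witness this.

Conversely, suppose that $\Gamma$ has finite duality and the first case fails. Write the classes as $-$ and $+$, ordered by $-<+$. Take two variables $v_+,v_-$, and impose every constraint on them that $(v_+,v_-)=(+,-)$ satisfies. These constraints exclude $(+,+)$ and $(-,-)$. They allow $(-,+)$ only if every $\mathcal B$ is invariant under exchanging the classes, and then so is the solution set of every system. Thus a system containing them is satisfiable exactly when it is satisfiable with $(v_+,v_-)=(+,-)$. We may therefore use constants.

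Call a binary relation *definable* if it is a conjunction of constraints in two variables and the constants. Equality, implication and disequality are not definable. Otherwise a long chain of copies from $v_+$ to $v_-$, of suitable parity, would be unsatisfiable, and every unsatisfiable subsystem would need a constraint from each link.

Suppose that $\mathbf a,\mathbf b\in\mathcal B$ and their coordinatewise maximum is not in $\mathcal B$. Put one variable where $a_i>b_i$, another where $a_i<b_i$, and constants elsewhere. The resulting relation contains $(+,-)$ and $(-,+)$, but not $(+,+)$. A candidate set not closed under minima similarly gives a relation that contains the same two pairs and excludes $(-,-)$. Together these would define disequality. So, after possibly exchanging the classes, every $\mathcal B$ is closed under maxima, and has a largest element $\mathbf m$.

Suppose now that $\mathbf a\le\mathbf b\le\mathbf m$, with $\mathbf a\in\mathcal B$ and $\mathbf b\notin\mathcal B$. Put one variable where $a_i<b_i$, another where $b_i<m_i$, and constants elsewhere. The resulting relation contains $(-,-)$ and $(+,+)$, but not $(+,-)$. It is equality or implication, which is impossible.

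Hence $\mathcal B$ fixes the negative coordinates of $\mathbf m$ and is upward closed in the others. A nonempty upward closed set is a conjunction of positive clauses, so the second case holds. ∎
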